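\documentclass[onecolumn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Worst-Case Length of Trajectories of Monotone Systems\\ that are Nonexpansive in a Weighted One-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a time-invariant monotone system with $n$ states that has an equilibrium and is nonexpansive in a separable, possibly state-dependent, weighted one-norm. Two sum-separable functions are known not to increase along its trajectories: the distance to the equilibrium and the speed. We ask how large the time integral of the speed can be in comparison with the initial distance. When the weighted total mass is conserved, the best possible ratio is exactly $2^n-2$. Without conservation, it lies between $2^n-1$ and $2^{n+1}-3$. For linear systems with constant weights, it lies between $2n-1$ and $32n$. In particular, the law of a homogeneous continuous-time Markov chain on $n$ states traces a curve of length at most $16n$ in total variation, whatever the rates. The bound $2^{n+1}-3$ also holds for time-varying systems on $\R^n$ or the nonnegative orthant that fix the origin and are nonexpansive in both a fixed weighted one-norm and a fixed weighted infinity-norm.
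\end{abstract}

\section{Introduction}

Compartmental models, road networks and Markov chains all move a quantity among finitely many sites, and their dynamics often preserve the componentwise order. For such \emph{monotone} systems, Coogan \cite{Coogan} gave a condition on the weighted column sums of the Jacobian that produces two Lyapunov functions at once. The first, $V$, is a weighted $\ell_1$ distance to the equilibrium. The second, $W$, is the speed measured with the same weights. In a flow network, $V$ is the amount of misplaced material and $W$ is the rate at which the contents of the sites change.

We ask how these two functions are related. The integral of $W$ along a trajectory is the length of that trajectory. Can it be bounded by a multiple of the initial value of $V$, and what is the best multiple? An exponential contraction rate gives a bound, but that bound deteriorates when the system has widely separated time scales. We look for one that depends only on the number $n$ of states.

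For time-invariant systems that satisfy the condition of \cite{Coogan} with equality, and so conserve mass, we show that the best multiple is exactly $2^n-2$. For the whole class we determine it to within a factor of two. For linear systems with constant weights, we show that it has order $n$. Thus linear and nonlinear systems that pass the same stability test can have transients of very different lengths.

Earlier work on these systems concerns convergence and the existence of metrics. That the speed of a compartmental system does not increase, and that such systems do not sustain oscillations, goes back to \cite{Maeda}; see also \cite{Jacquez,Mierczynski}. Convergence results for nonexpansive systems appear in \cite{Como,JCB,Duvall}, and separable metrics for monotone systems are studied further in \cite{Manchester,Kawano,JDB}. The closest results on length that we know are those for cut-balanced consensus systems \cite{HT}, where the estimate depends on the cut-balance ratio, and those for self-contracted curves \cite{MP,DDDL,ST}, a class to which our trajectories need not belong. Our upper bounds borrow one idea from each of these two lines of work. To our knowledge, neither the constant $2^n-2$ nor the linear bound of order $n$ was known.

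Sections \ref{sec:prelim} and \ref{sec:setup} fix notation and pose the problem, and Section \ref{sec:main} states the results. The next three sections develop the tools: an upper bound for compartmental systems, a combinatorial construction of long trajectories, and two estimates for linear systems. Section \ref{sec:proofs} assembles the proofs. Applications, a comparison with earlier methods, and open questions follow.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors, and the positive part $z^+$, are componentwise. We write $[n]=\{1,\dots,n\}$. The standard basis vectors are $e_i$, the indicator vector of $S\subseteq[n]$ is $\one_S$, and $\one=\one_{[n]}$. A subset of $[n]$ is \emph{proper} if it is neither empty nor $[n]$. A set in $\R^n$ is \emph{rectangular} if it is a product of intervals. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative.

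We often use the following \emph{touching principle}. If $F\geq L$ near $t$, $F(t)=L(t)$, and both functions are differentiable at $t$, then $\dot F(t)=\dot L(t)$.

\begin{definition}
Let $\Z\subseteq\R^n$ be rectangular. A map $g:\Z\to\R^n$ is \emph{compartmental} if $g_i$ is nondecreasing in $z_j$ for all $j\neq i$ and $\one^\top g$ is nonincreasing in every variable. It is \emph{conservative} if, in addition, $\one^\top g\equiv0$.
\end{definition}

We say that $S$ \emph{separates $z$ from $y$} if $z_i\geq y_i$ for $i\in S$ and $z_i\leq y_i$ for $i\notin S$. Every $S$ satisfies $\one_S^\top(z-y)\leq|(z-y)^+|_1$, with equality when $S$ separates $z$ from $y$. The next lemma is a form of the classical link between order preservation and $\ell_1$ nonexpansion \cite{CT,Como}.

\begin{lem}\label{lem:kato}
If $g$ is compartmental and $S$ separates $z$ from $y$, then
\begin{equation}\label{eq:kato}
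\one_S^\top g(z)\leq\one_S^\top g(y).
\end{equation}
Moreover, let $g(t,\cdot)$ be compartmental for each $t$, and let $z(t),y(t)$ be Lipschitz curves in $\Z$ with $\dot z=g(t,z)$ almost everywhere. Then, almost everywhere,
\begin{equation}\label{eq:l1}
\frac{d}{dt}|(z-y)^+|_1\leq|(g(t,y)-\dot y)^+|_1,
\qquad
\frac{d}{dt}|z-y|_1\leq|g(t,y)-\dot y|_1 .
\end{equation}
\end{lem}

\begin{proof}
Let $u$ be the componentwise maximum of $z$ and $y$. For $i\in S$ we have $u_i=z_i$, so $g_i(z)\leq g_i(u)$. For $i\notin S$ we have $u_i=y_i$, so $g_i(y)\leq g_i(u)$. Hence
\[
\one_S^\top g(z)+\one_{[n]\setminus S}^\top\, g(y)\leq\one^\top g(u)\leq\one^\top g(y),
\]
which is \eqref{eq:kato}. Now let $S$ separate $z(t)$ from $y(t)$. The touching principle and \eqref{eq:kato} give
\[
\frac{d}{dt}|(z-y)^+|_1=\one_S^\top(g(t,z)-\dot y)\leq\one_S^\top(g(t,y)-\dot y),
\]
and the first inequality in \eqref{eq:l1} follows. In the same way, $\frac{d}{dt}|(y-z)^+|_1\leq|(\dot y-g(t,y))^+|_1$. Adding the two gives the second inequality.
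\end{proof}

\section{Problem Setup}\label{sec:setup}

Let $\X=\prod_i\X_i$ be rectangular with nonempty interior, and consider
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\X,
\end{equation}
where $f$ is continuously differentiable with Jacobian $J$. Solutions are assumed to exist and to stay in $\X$ for all $t\geq0$. We call the system \emph{monotone} if $J(x)$ is Metzler for all $x\in\X$, which is Kamke's condition for the flow to preserve order \cite{Smith}. Let $x^*\in\X$ be an equilibrium.

Let $\theta(x)=(\theta_1(x_1),\dots,\theta_n(x_n))^\top$, where each $\theta_i$ is continuously differentiable and bounded below by a positive constant. Write $\dot\theta_i(x)=\theta_i'(x_i)f_i(x)$. Our standing hypothesis is
\begin{equation}\label{eq:col}
\theta(x)^\top J(x)+\dot\theta(x)^\top\leq0\qquad\text{for all }x\in\X .
\end{equation}
Define
\begin{equation}\label{eq:VW}
V(x)=\sum_{i=1}^n\left|\int_{x_i^*}^{x_i}\theta_i(\sigma)\,d\sigma\right|,
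\qquad
W(x)=\sum_{i=1}^n\theta_i(x_i)|f_i(x)| .
\end{equation}
It is shown in \cite{Coogan} that neither function increases along the trajectories of a monotone system satisfying \eqref{eq:col}. If \eqref{eq:col} is strict at $x^*$, then $V$ is a global and $W$ a local Lyapunov function \cite[Theorem 1]{Coogan}. We do not assume this strictness.

We seek the smallest constant $C$, depending only on $n$, such that
\begin{equation}\label{eq:goal}
\int_0^\infty W(x(t))\,dt\leq C\,V(x(0))
\end{equation}
for every trajectory of every such system.

\section{Main Results}\label{sec:main}

\begin{thm}\label{thm:upper}
Let \eqref{eq:sys} be monotone, with rectangular domain and equilibrium $x^*$, and let \eqref{eq:col} hold. Then every trajectory satisfies \eqref{eq:goal} with $C=2^{n+1}-3$. If \eqref{eq:col} holds with equality for all $x$, then every trajectory satisfies \eqref{eq:goal} with $C=2^n-2$.
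\end{thm}

The second constant is optimal, and the first is less than twice the optimal one.

\begin{thm}\label{thm:lower}
Let $n\geq2$ and $\delta>0$. There are a smooth monotone system on $\R^n$, with $f(0)=0$ and $\one^\top J\equiv0$, and a trajectory in the nonnegative orthant such that
\[
\int_0^\infty|f(x(t))|_1\,dt>(2^n-2-\delta)\,|x(0)|_1 .
\]
There are also a smooth monotone system on $\R^n$, with $f(0)=0$ and $\one^\top J\equiv-\eta\one^\top$ for some $\eta>0$, and a trajectory for which the same integral exceeds $(2^n-1-\delta)|x(0)|_1$. In both systems, every interaction involves coordinate $n$, so the network is a star.
\end{thm}

\begin{example}\label{ex:three}
We describe informally how the ratio $2^3-2=6$ is approached. A unit of mass starts at site 3, the center of the star, and moves to site 2. This contributes length 2. It then moves from site 2 to site 1 in many small portions, with site 3 acting as a cup that is alternately filled and emptied. This contributes length 4. Each step is much slower than the one before, which allows a single time-invariant vector field to perform them all. Every further site provides a smaller cup through which all of the previous transfers pass, and this doubles their length.
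\end{example}

Linear systems cannot behave in this way.

\begin{thm}\label{thm:linear}
Let $A\in\R^{n\times n}$ be Metzler, and suppose $v^\top A\leq0$ for some $v>0$. Then every solution of $\dot x=Ax$ satisfies
\begin{equation}\label{eq:linear}
\int_0^\infty\sum_{i=1}^nv_i|\dot x_i(t)|\,dt\leq32n\sum_{i=1}^nv_i|x_i(0)| .
\end{equation}
The factor $32n$ cannot be replaced by any number smaller than $2n-1$.
\end{thm}

By transposition we obtain a bound for each coordinate under the row-sum condition.

\begin{cor}\label{cor:dual}
Let $A\in\R^{n\times n}$ be Metzler, and suppose $Aw\leq0$ for some $w>0$. Then every solution of $\dot x=Ax$ satisfies
\[
\max_i\frac1{w_i}\int_0^\infty|\dot x_i(t)|\,dt\leq32n\max_i\frac{|x_i(0)|}{w_i}.
\]
\end{cor}

The nonlinear row-sum condition of \cite[Theorem 2]{Coogan} is
\begin{equation}\label{eq:row}
J\omega-\dot\omega\leq0 .
\end{equation}
Here each $\omega_i(x_i)$ is continuously differentiable, positive and bounded above, and $\dot\omega_i=\omega_i'f_i$. When both conditions hold, time invariance is not needed.

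\begin{cor}\label{cor:tv}
Let $\X$ be $\R^n$ or $\R^n_{\geq0}$, and let $x^*=0$. Suppose that, for each $t$, the field $f(t,\cdot)$ is continuously differentiable, vanishes at $0$, has a Metzler Jacobian, and satisfies \eqref{eq:col} and \eqref{eq:row} on $\X$ with weights that do not depend on $t$. Then every locally Lipschitz solution $x:[0,\infty)\to\X$ of $\dot x=f(t,x)$ satisfies
\[
\int_0^\infty\sum_{i=1}^n\theta_i(x_i)|\dot x_i|\,dt\leq(2^{n+1}-3)\,V(x(0)).
\]
\end{cor}

\begin{remark}
Neither condition suffices alone. Start at $e_1\in\R^2$ and switch at integer times. The fields $x_1(e_2-e_1)$ and $x_2(e_1-e_2)$ satisfy \eqref{eq:col} with $\theta=\one$. The fields $(x_1-x_2)e_2$ and $-x_2e_2$ satisfy \eqref{eq:row} with $\omega=\one$. In each case the solution approaches a nonconstant periodic one, so its length is infinite.
\end{remark}

\section{A length bound for compartmental systems}\label{sec:upper}

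The argument compares the state with an increasing curve, which gives a common scale on which the coordinates can be ranked. We show that the total content of the $k$ highest-ranked sites will never again exceed its present value. All motion can then be charged to the decrease of these future maxima, of which there is one for each subset of $[n]$.

\begin{definition}
Let $\Z=\prod_i\Z_i$ be rectangular and contain $0$. A \emph{comparison path} is a map $\rho:I\to\Z$ on an interval $I\ni0$ such that $\rho(0)=0$ and each $\rho_i$ is nondecreasing and maps $I$ onto $\Z_i$.
\end{definition}

\begin{prop}\label{prop:path}
Let $g(t,\cdot)$ be compartmental on $\Z$ for each $t\in[0,T]$, let $\rho$ be a comparison path, and let $z:[0,T]\to\Z$ be a Lipschitz solution of $\dot z=g(t,z)$.
\begin{enumerate}
\item[(a)] Suppose that, for all $t$, we have $g(t,\rho(\tau))\leq0$ when $\tau\geq0$ and $g(t,\rho(\tau))\geq0$ when $\tau\leq0$. Then $\int_0^T|\dot z|_1\,dt\leq(2^{n+1}-3)|z(0)|_1$.
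\item[(b)] Suppose that each $g(t,\cdot)$ is conservative and vanishes on $\rho(I)$. Then $\int_0^T|\dot z|_1\,dt\leq(2^n-2)|z(0)|_1$.
\end{enumerate}
\end{prop}

\begin{proof}
In case (a), call $\tau\in I$ \emph{admissible} if $\tau\geq0$. In case (b), call every $\tau\in I$ admissible. By \eqref{eq:l1}, the function $|(z(t)-\rho(\tau))^+|_1$ is nonincreasing in $t$ for admissible $\tau$. Put $P_\pm=|(\pm z(0))^+|_1$ and
\[
H_S(t)=\max_{t\leq s\leq T}\one_S^\top z(s),\qquad S\subseteq[n].
\]
Each $H_S$ is Lipschitz and nonincreasing, and $H_S(t)\geq\one_S^\top z(t)$. Since $\tau=0$ is admissible, $H_S\leq P_+$.

Fix $t\in(0,T)$ at which $z$ and all the functions $H_S$ and $H_S^+$ are differentiable. Almost every $t$ has this property. Choose $\tau_i\in I$ with $\rho_i(\tau_i)=z_i(t)$, taking $\tau_i=0$ if $z_i(t)=0$. Then $\tau_i\geq0$ exactly when $z_i(t)\geq0$. Order the indices so that $\tau_{i_1}\geq\dots\geq\tau_{i_n}$, and let $S_k=\{i_1,\dots,i_k\}$, with $S_0=\emptyset$.

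The set $S_k$ separates $z(t)$ from $y=\rho(\tau_{i_k})$. If $\tau_{i_k}$ is admissible, then for $s\geq t$,
\[
\one_{S_k}^\top z(s)\leq\one_{S_k}^\top y+|(z(s)-y)^+|_1
\leq\one_{S_k}^\top y+|(z(t)-y)^+|_1=\one_{S_k}^\top z(t).
\]
Therefore
\begin{equation}\label{eq:record}
H_{S_k}(t)=\one_{S_k}^\top z(t)\qquad\text{whenever $\tau_{i_k}$ is admissible.}
\end{equation}

In case (b), \eqref{eq:record} holds for every $k$. The touching principle gives $\dot z_{i_k}=\dot H_{S_k}-\dot H_{S_{k-1}}$, so $|\dot z_{i_k}|\leq-\dot H_{S_k}-\dot H_{S_{k-1}}$. The functions $H_\emptyset$ and $H_{[n]}$ are constant, and hence
\begin{equation}\label{eq:charge}
|\dot z(t)|_1\leq-2\sum_{S\text{ proper}}\dot H_S(t).
\end{equation}
The proper sets form $2^{n-1}-1$ complementary pairs. For each pair, conservation gives $H_S(T)+H_{[n]\setminus S}(T)=\one^\top z(0)=P_+-P_-$. The sum $H_S+H_{[n]\setminus S}$ therefore decreases over $[0,T]$ by at most
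\[
2P_+-(P_+-P_-)=|z(0)|_1 .
\]
Integrating \eqref{eq:charge} proves (b).

In case (a), consider those $k$ with $z_{i_k}(t)\geq0$. For these, $\tau_{i_k}$ is admissible and $\one_{S_k}^\top z(t)\geq0$. Thus \eqref{eq:record} holds with $H_{S_k}^+$ in place of $H_{S_k}$, and $|\dot z_{i_k}|\leq-\frac{d}{dt}(H^+_{S_k}+H^+_{S_{k-1}})$. A proper set occurs at most twice in these bounds, and $[n]$ occurs at most once. Hence
\[
\sum_{i:\,z_i(t)\geq0}|\dot z_i(t)|\leq-\frac{d}{dt}\Big(H^+_{[n]}+2\sum_{S\text{ proper}}H_S^+\Big).
\]
Since $0\leq H_S^+\leq P_+$, the left side has integral at most $(2^{n+1}-3)P_+$. The hypotheses of (a) also hold for the solution $-z$, the field $-g(t,-\,\cdot\,)$ and the path $-\rho(-\tau)$. So the coordinates with $z_i(t)\leq0$ contribute at most $(2^{n+1}-3)P_-$. This proves (a).
\end{proof}

The constants in Proposition \ref{prop:path} do not depend on the path. For a time-invariant system we may therefore create a path by a perturbation and then let the perturbation vanish.

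\begin{lem}\label{lem:path}
Let $h:\R^n\to\R^n$ be bounded, continuous and compartmental, with $h(0)=0$. For each $\epsilon>0$ there is a comparison path $\rho:\R\to\R^n$ such that
\begin{equation}\label{eq:rho}
\rho(\tau)=\tau\one+\epsilon^{-1}h(\rho(\tau)).
\end{equation}
\end{lem}

\begin{proof}
Since $h$ is bounded, Brouwer's theorem gives a solution of \eqref{eq:rho} for each $\tau$. Let $y,y'$ be solutions for $\tau,\tau'$, and let $S$ separate $y$ from $y'$. By \eqref{eq:kato},
\[
|(y-y')^+|_1=\one_S^\top(y-y')\leq|S|(\tau-\tau')\leq n(\tau-\tau')^+ .
\]
Thus the solution is unique, and it is nondecreasing and Lipschitz in $\tau$. Uniqueness gives $\rho(0)=0$. Each $\rho_i$ is onto, because it is continuous and $\rho_i(\tau)-\tau$ is bounded.
\end{proof}

\begin{prop}\label{prop:auto}
Let $g$ be locally Lipschitz and compartmental on a rectangular set $\Z\ni0$, with $g(0)=0$. Every solution $z:[0,T]\to\Z$ of $\dot z=g(z)$ satisfies $\int_0^T|\dot z|_1\,dt\leq(2^{n+1}-3)|z(0)|_1$. If $g$ is conservative, the constant can be replaced by $2^n-2$.
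\end{prop}

\begin{proof}
Let $\Pi$ be the coordinatewise projection onto a compact rectangular subset of $\Z$ that contains $0$ and $z([0,T])$. Then $h=g\circ\Pi$ is bounded, Lipschitz and compartmental on $\R^n$, and it is conservative if $g$ is. Also $h(0)=0$ and $\dot z=h(z)$. Take $\epsilon>0$ and the path $\rho$ of Lemma \ref{lem:path}.

In general, set $h^\epsilon(y)=h(y)-\epsilon y$. This field is compartmental and $h^\epsilon(\rho(\tau))=-\epsilon\tau\one$, so Proposition \ref{prop:path}(a) applies to it. In the conservative case, set instead
\[
h^\epsilon(y)=h(y)-\epsilon y+\frac{\epsilon}{n}(\one^\top y)\one ,
\]
which is again conservative. Summing the components of \eqref{eq:rho} gives $\one^\top\rho(\tau)=n\tau$. Hence $h^\epsilon(\rho(\tau))=0$, and Proposition \ref{prop:path}(b) applies.

As $\epsilon\to0$, the solution of $\dot y=h^\epsilon(y)$ starting at $z(0)$ converges to $z$ uniformly on $[0,T]$, and its derivative converges uniformly to $\dot z$. Both bounds pass to the limit.
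\end{proof}

\section{Constructing long trajectories}\label{sec:lower}

We first solve a problem about moving tokens, and then realize its solution by a vector field.

A \emph{move} $i\to j$, where $i\neq j$, takes a point $p\in\mathbb{Z}_{\geq0}^n$ to $q=p-e_i+e_j\in\mathbb{Z}_{\geq0}^n$. Its \emph{box} is the smallest rectangular set containing $p$ and $q$. Its \emph{quadrant} is
\[
\{y\in\R^n:\ y_i>q_i,\ y_j<q_j\}.
\]
The vector field that performs the move will be active exactly on its quadrant, so later states must avoid that set.

\begin{definition}
A \emph{schedule} of mass $M\geq1$ with $K$ moves is a sequence $p^0=Me_n,p^1,\dots,p^K$ with two properties. Each $p^k$ is obtained from $p^{k-1}$ by a move to or from coordinate $n$. The quadrant $Q^k$ of that move contains none of $p^k,\dots,p^K$.
\end{definition}

No move increases two coordinates or decreases two coordinates. So, for any $i\neq j$, one endpoint of a move both maximizes $y_i$ and minimizes $y_j$ over its box. If the box meets a quadrant, then one of the endpoints lies in that quadrant. In a schedule it follows that
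\begin{equation}\label{eq:box}
Q^k\text{ is disjoint from the box of the $l$th move for every }l>k .
\end{equation}

\begin{lem}\label{lem:double}
Suppose there is a schedule in dimension $n$ of mass $M$ with $K$ moves. Then, for each integer $N\geq1$, there is a schedule in dimension $n+1$ of mass $(N+2K)M$ with $NM+2K(N+K)$ moves.
\end{lem}

\begin{proof}
Define
\[
\Lambda(p)=\big((N+2K)p_1,\dots,(N+2K)p_{n-1},\ Np_n,\ 2Kp_n\big).
\]
Start at $(N+2K)Me_{n+1}$ and make $NM$ \emph{opening} moves $n+1\to n$. This leads to $\Lambda(p^0)$. Then, for $k=1,\dots,K$, replace the $k$th old move by a block of moves. If the old move is $i\to n$, the block is \emph{rising} and has three phases:
\begin{enumerate}
\item $2K-k$ moves $i\to n+1$;
\item $N$ repetitions of the two moves $i\to n+1$ and $n+1\to n$, in this order;
\item $k$ moves $i\to n+1$.
\end{enumerate}
If the old move is $n\to i$, the block is \emph{falling} and is given by the same list with every arrow reversed.

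Let $m_k=\min\{p_n^{k-1},p_n^k\}$, and call $y_{n+1}-2Km_k$ the \emph{offset} of a state $y$ in block $k$. In a rising block the offset goes from $0$ to $2K$, and it alternates between $2K-k$ and $2K-k+1$ in the second phase. In a falling block it goes from $2K$ to $0$, and it alternates between $k$ and $k-1$ in the second phase. All other coordinates change monotonically. Thus block $k$ leads from $\Lambda(p^{k-1})$ to $\Lambda(p^k)$ within the rectangle spanned by these two points. In particular, all states are nonnegative. The mass and the number of moves are as stated, and every move involves coordinate $n+1$. It remains to check the quadrants.

\emph{Opening moves.} During the opening, $y_{n+1}$ decreases to $2KM$. It never exceeds this value afterwards, because $p_n^l\leq M$ for all $l$. So no later state lies in the quadrant of an opening move.

\emph{Moves $i\to n+1$ in a rising block $k$.} In the rest of the block $y_i$ does not increase, so the quadrant is avoided there. Every point $y$ of the quadrant satisfies
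\[
\frac{y_i}{N+2K}>p_i^k,\qquad\frac{y_{n+1}}{2K}<p_n^k .
\]
If $y$ were a state of a block $l>k$, these two ratios would be the $i$th and $n$th coordinates of a point in the box of the $l$th old move. That point would lie in $Q^k$, contrary to \eqref{eq:box}. Moves $n+1\to i$ in a falling block are handled in the same way, with the inequalities reversed.

\emph{Moves $n+1\to n$ in a rising block $k$.} In the rest of the block $y_n$ does not decrease. Every point $y$ of the quadrant satisfies
\[
y_n<N(m_k+1),\qquad y_{n+1}>2Km_k+2K-k .
\]
Suppose $y$ is a state of a block $l>k$. The first inequality gives $m_l\leq m_k$ and the second gives $m_l\geq m_k$. So $m_l=m_k$, and the offset of $y$ exceeds $2K-k$. If block $l$ is rising, the first inequality shows that its second phase has not ended, so the offset is at most $2K-l+1\leq2K-k$. If it is falling, its second phase has begun, so the offset is at most $l\leq K\leq2K-k$. Both cases are contradictory.

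\emph{Moves $n\to n+1$ in a falling block $k$.} In the rest of the block $y_n$ does not increase. Every point $y$ of the quadrant satisfies $y_n>Nm_k$ and $y_{n+1}<2Km_k+k$. If $y$ is a state of a block $l>k$, then again $m_l=m_k$, and the offset of $y$ is less than $k$. If block $l$ is falling, its second phase has not ended, so the offset is at least $l-1\geq k$. If it is rising, its second phase has begun, so the offset is at least $2K-l\geq k$. Both cases are contradictory.
\end{proof}

\begin{prop}\label{prop:realize}
Given a schedule of mass $M$ with $K\geq1$ moves and a number $\delta>0$, there is a smooth, bounded, conservative field $f$ on $\R^n$, with $f(0)=0$, whose solution from $Me_n$ satisfies $\int_0^T|\dot x|_1\,dt>2K-\delta$ for some finite $T$.
\end{prop}

\begin{proof}
Let $\psi(s)=e^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise. If the $k$th move is $i\to j$, put
\[
g^k(x)=\psi(x_i-p_i^k)\,\psi(p_j^k-x_j)\,(e_j-e_i).
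\]
This field is smooth and conservative, and $|g^k|_1\leq2$. It vanishes outside $Q^k$, and in particular at $0$. For $0<\epsilon<1$, let
\begin{equation}\label{eq:field}
f=\sum_{k=1}^K\epsilon^kg^k .
\end{equation}

Let $r$ solve $\dot r=-\psi(r)^2$ with $r(0)=1$, so that $r$ decreases to $0$. Fix $\sigma>0$ and set $t_0=0$ and $t_k=t_{k-1}+\sigma\epsilon^{-k}$. On $[t_{k-1},t_k]$ consider the curve
\[
y(t)=p^k+r\big(\epsilon^k(t-t_{k-1})\big)(p^{k-1}-p^k).
\]
It starts at $p^{k-1}$, solves $\dot y=\epsilon^kg^k(y)$, and stays in the box of the $k$th move. By \eqref{eq:box}, $g^l(y)=0$ for $l<k$. Hence $|f(y)-\dot y|_1\leq2K\epsilon^{k+1}$.

Let $x$ be the solution of $\dot x=f(x)$ from $p^0$, and let $d_k=|x(t_k)-p^k|_1$. By \eqref{eq:l1},
\[
d_0=0,\qquad d_k\leq d_{k-1}+2K\sigma\epsilon+2r(\sigma).
\]
Taking first $\sigma$ large and then $\epsilon$ small, we can make $2\sum_kd_k<\delta$. Then
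\[
\int_0^{t_K}|\dot x|_1\,dt\geq\sum_{k=1}^K|x(t_k)-x(t_{k-1})|_1\geq\sum_{k=1}^K(2-d_k-d_{k-1})>2K-\delta .\qedhere
\]
\end{proof}

\section{Two estimates for linear systems}\label{sec:linear}

In this section $A$ is Metzler with $\one^\top A<0$, and $x^0\geq0$ satisfies $|x^0|_1\leq1$. Then $A$ is Hurwitz, and $w=\int_0^\infty e^{tA}\one\,dt$ satisfies $w>0$ and $Aw=-\one$.

For $R\subseteq[n]$, let $A_R$ be the principal submatrix and $w_R$ the subvector indexed by $R$. Deleting nonnegative off-diagonal entries shows that $\one^\top A_R<0$ and $A_Rw_R\leq0$. Define $x^R(t)=e^{tA_R}x^0_R\geq0$ for $t\geq0$, and $x^R(t)=0$ for $t<0$. The total variation of its $i$th coordinate on the whole real line is
\[
U_i^R=x_i^0+\int_0^\infty|\dot x_i^R|\,dt,\qquad i\in R .
\]
We write $w(R)=\sum_{i\in R}w_i$. The first estimate controls the coordinates for which $w_i$ is large.

\begin{lem}\label{lem:gini}
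For every $R\subseteq[n]$, we have $\sum_{i\in R}w_iU_i^R\leq2w(R)$.
\end{lem}

\begin{proof}
Write $x=x^R$, and let $G(x)=\sum_{i,j\in R}\max\{w_jx_i,w_ix_j\}$. Given an ordering $i_1,\dots,i_r$ of $R$, put $S_k=\{i_1,\dots,i_k\}$ and consider the linear form
\begin{equation}\label{eq:form}
L(x)=\sum_{k=1}^rx_{i_k}\Big(w_{i_k}+2\sum_{l>k}w_{i_l}\Big)
=\sum_{k=1}^rw_{i_k}\big(\one_{S_{k-1}}^\top x+\one_{S_k}^\top x\big).
\end{equation}
It selects one of the two terms in each maximum. So $L\leq G$, with equality when $x_{i_k}/w_{i_k}$ is nonincreasing in $k$.

Choose such an ordering at a time $t>0$ where $G(x(t))$ is differentiable. The set $S_k$ separates $x(t)$ from $\tau w_R$, where $\tau=x_{i_k}(t)/w_{i_k}\geq0$. By \eqref{eq:kato},
\[
a_k:=-\one_{S_k}^\top\dot x(t)\geq-\tau\one_{S_k}^\top A_Rw_R\geq0 .
\]
With $a_0=0$ we have $\dot x_{i_k}=a_{k-1}-a_k$. The touching principle now gives
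\[
-\frac{d}{dt}G(x(t))=\sum_kw_{i_k}(a_{k-1}+a_k)\geq\sum_{i\in R}w_i|\dot x_i(t)| .
\]
Since $G(x(t))\geq0$, it follows that $\sum_iw_iU_i^R\leq G(x^0_R)+\sum_iw_ix_i^0$. By the first expression in \eqref{eq:form}, the right side is at most $2w(R)|x^0_R|_1\leq2w(R)$.
\end{proof}

The second estimate shows that coordinates of small relative variation can be deleted at a small cost. It relies on both linearity and time invariance.

\begin{lem}\label{lem:delete}
Let $R$ be the disjoint union of $E$ and $R'$, and let $\lambda\geq0$. If $U_i^R\leq\lambda w_i$ for all $i\in E$, then
\[
\sum_{i\in R}U_i^R\leq\lambda w(R)+\sum_{i\in R'}U_i^{R'} .
\]
\end{lem}

\begin{proof}
We may assume that $E$ and $R'$ are nonempty. Let $B\geq0$ be the submatrix of $A$ with rows $R'$ and columns $E$. By variation of constants, for all $t\in\R$,
\[
x^R_{R'}(t)=x^{R'}(t)+\int_0^\infty e^{sA_{R'}}B\,x_E^R(t-s)\,ds .
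\]
The kernel is entrywise nonnegative, and its integral is $(-A_{R'})^{-1}B$. Total variation on $\R$ is a seminorm that is invariant under translation. Hence, componentwise,
\[
U^R_{R'}\leq U^{R'}+(-A_{R'})^{-1}B\,U_E^R\leq U^{R'}+\lambda(-A_{R'})^{-1}Bw_E .
\]
From $A_Rw_R\leq0$ we get $Bw_E\leq-A_{R'}w_{R'}$. Since $(-A_{R'})^{-1}\geq0$, the last term is at most $\lambda w_{R'}$. Sum over $R'$ and add the assumed bounds on $E$.
\end{proof}

\section{Proof of main results}\label{sec:proofs}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
The change of variables $z_i=\int_{x_i^*}^{x_i}\theta_i(\sigma)\,d\sigma$ is increasing in each coordinate and maps $\X$ onto a rectangular set containing $0$. The system becomes $\dot z=g(z)$, where $g_i(z)=\theta_i(x_i)f_i(x)$ is continuously differentiable and $g(0)=0$. For $i\neq j$ in the first formula, and for all $j$ in the second,
\[
\frac{\partial g_i}{\partial z_j}=\frac{\theta_iJ_{ij}}{\theta_j}\geq0,
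\qquad
\frac{\partial(\one^\top g)}{\partial z_j}=\frac{(\theta^\top J+\dot\theta^\top)_j}{\theta_j}\leq0 .
\]
So $g$ is compartmental. If equality holds in \eqref{eq:col}, then $\one^\top g\equiv\one^\top g(0)=0$ and $g$ is conservative. Finally, $V(x)=|z|_1$ and $W(x)=|g(z)|_1$. Apply Proposition \ref{prop:auto} and let $T\to\infty$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
Let $\kappa_n$ be the supremum of $K/M$ over schedules in dimension $n$. The schedule with no moves gives $\kappa_1=0$. Letting $N\to\infty$ in Lemma \ref{lem:double} gives $\kappa_{n+1}\geq1+2\kappa_n$, so $\kappa_n\geq2^{n-1}-1$. Proposition \ref{prop:realize} then gives a field $f$, a solution from $Me_n$, and a finite $T$ with
\[
\int_0^T|\dot x|_1\,dt>(2^n-2-\delta/2)M .
\]
The solution stays nonnegative, because the system is monotone and fixes $0$. Every term in \eqref{eq:field} couples coordinate $n$ with one other coordinate. This proves the first claim.

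Now replace $f(x)$ by $f(x)-\eta x$, keeping the same initial state. By continuous dependence, the displayed inequality persists for small $\eta>0$. The total mass is now $Me^{-\eta t}$, so $\int_T^\infty|\dot x|_1\,dt\geq Me^{-\eta T}$. This exceeds $(1-\delta/2)M$ for small $\eta$, which proves the second claim. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:linear}.}
After a diagonal scaling we may take $v=\one$. By linearity, it suffices to treat initial states $x^0\geq0$ with $|x^0|_1=1$. We may also assume $\one^\top A<0$, since the general case follows by replacing $A$ with $A-\epsilon I$ and using Fatou's lemma. We are then in the setting of Section \ref{sec:linear}.

Let $R_0=[n]$. As long as $R_m$ is nonempty, define
\[
s_m=\sum_{i\in R_m}w_i^2,\qquad
\lambda_m=\frac{8w(R_m)}{s_m},\qquad
E_m=\{i\in R_m:U_i^{R_m}\leq\lambda_mw_i\},
\]
and put $R_{m+1}=R_m\setminus E_m$. Empty sums are zero. By Lemma \ref{lem:gini},
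\[
\lambda_ms_{m+1}\leq\sum_{i\in R_{m+1}}w_iU_i^{R_m}\leq2w(R_m),
\]
so $s_{m+1}\leq s_m/4$. In particular, $E_m$ is nonempty. The procedure therefore stops, and the sets $E_m$ partition $[n]$. Repeated use of Lemma \ref{lem:delete} gives
\begin{equation}\label{eq:sum}
\int_0^\infty|\dot x|_1\,dt\leq\sum_{i=1}^nU_i^{[n]}\leq8\sum_m\frac{w(R_m)^2}{s_m}.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
w(R_m)=\sum_{l\geq m}w(E_l)\leq\sum_{l\geq m}\sqrt{|E_l|\,s_l}\leq\sqrt{s_m}\sum_{l\geq m}2^{m-l}\sqrt{|E_l|}.
\]
A second use of that inequality gives $w(R_m)^2/s_m\leq2\sum_{l\geq m}2^{m-l}|E_l|$. The sum of these bounds over $m$ is at most $4\sum_l|E_l|=4n$. With \eqref{eq:sum}, this proves \eqref{eq:linear}.

For the lower bound, take $x(0)=e_1$ and
\[
\dot x_1=-\epsilon x_1,\qquad\dot x_k=\epsilon^{k-1}x_{k-1}-\epsilon^kx_k\quad(2\leq k\leq n).
\]
Then $x_k(t)$ is the probability that a pure birth process, with mean holding time $\epsilon^{-j}$ in state $j$, is in state $k$ at time $t$. Hence $x(\epsilon^{1/2-k})\to e_k$ as $\epsilon\to0$, for each $k\in[n]$. Also $x(t)\to0$ as $t\to\infty$. The length is therefore at least $2(n-1)+1-o(1)$. \qed

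\medskip
\noindent\textbf{Proofs of Corollaries \ref{cor:dual} and \ref{cor:tv}.}
For Corollary \ref{cor:dual}, let $y(t)=e^{tA^\top}e_i$. Then $\dot x_i(t)=\dot y(t)^\top x(0)$, so
\[
|\dot x_i(t)|\leq\Big(\sum_jw_j|\dot y_j(t)|\Big)\max_j\frac{|x_j(0)|}{w_j}.
\]
By Theorem \ref{thm:linear}, applied to $A^\top$ with $v=w$, the first factor has integral at most $32nw_i$.

For Corollary \ref{cor:tv}, let $r_i$ be the inverse of $s\mapsto\int_0^sd\sigma/\omega_i(\sigma)$. Because $\omega_i$ is bounded above, $r_i$ is an increasing bijection of $\R$, or of $\R_{\geq0}$, onto itself. It satisfies $r_i(0)=0$ and $r_i'=\omega_i(r_i)$. By \eqref{eq:row}, for each fixed $t$,
\[
\frac{d}{d\tau}\,\frac{f_i(t,r(\tau))}{\omega_i(r_i(\tau))}=\frac{(J\omega)_i-\omega_i'f_i}{\omega_i}\leq0 .
\]
So $f(t,r(\tau))\leq0$ for $\tau\geq0$, and $f(t,r(\tau))\geq0$ for $\tau\leq0$. In the coordinates used to prove Theorem \ref{thm:upper}, the field is compartmental for each $t$ and $r$ becomes a comparison path. Proposition \ref{prop:path}(a) completes the proof. \qed

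\section{Applications}

\begin{example}[Flow networks]
Consider a network of $n$ sites on a forward invariant rectangular set, with
\[
\dot x_i=b_i(x_i)+\sum_{j\neq i}\big(\varphi_{ji}(x_j,x_i)-\varphi_{ij}(x_i,x_j)\big).
\]
The net external inflow $b_i$ is nonincreasing. The flow $\varphi_{ij}$ from $i$ to $j$ is nondecreasing in $x_i$ and nonincreasing in $x_j$, as when it is the minimum of a demand and a supply. All these functions are locally Lipschitz. If $x^*$ is an equilibrium, Proposition \ref{prop:auto} bounds the total variation of the contents by $(2^{n+1}-3)|x(0)-x^*|_1$. If all $b_i$ vanish, the constant is $2^n-2$. The field \eqref{eq:field} has this form, so the latter constant is optimal for closed flow networks.
\end{example}

\begin{example}[Markov chains]
The law $p(t)$ of a homogeneous continuous-time Markov chain on $n$ states solves $\dot p=Ap$, where $A$ is Metzler and $\one^\top A=0$. Total variation distance is half the $\ell_1$ distance. So Theorem \ref{thm:linear} gives, for all times $0\leq t_0<t_1<\cdots$,
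\[
\sum_kd_{\mathrm{TV}}\big(p(t_k),p(t_{k+1})\big)\leq16n .
\]
Neither reversibility nor irreducibility is needed. A pure birth chain with an absorbing last state approaches the value $n-1$.

Now let the rates be locally bounded, measurable functions of time, with a common stationary law $\pi>0$. Proposition \ref{prop:path}(b) with $\rho(\tau)=\tau\pi$ bounds the same sum by $2^{n-1}-1$, however uneven $\pi$ is.
\end{example}

\begin{example}[Consensus]\label{ex:ring}
Let $\dot x_i=\sum_ja_{ij}(x_j-x_i)$ with constant gains $a_{ij}\geq0$. Apply Corollary \ref{cor:dual} with $w=\one$, after subtracting the midpoint of the initial positions. Each agent travels a distance of at most
\[
16n\big(\max_jx_j(0)-\min_jx_j(0)\big).
\]
The order $n$ is optimal. Take $n\geq3$ and the directed ring $\dot x_i=x_{i+1}-x_i$, with indices modulo $n$ and $x_i(0)=\cos(2\pi i/n)$. Then $x_n(t)=e^{-at}\cos bt$, where $a=1-\cos(2\pi/n)$ and $b=\sin(2\pi/n)$. Sampling at the multiples of $\pi/b$ shows that agent $n$ travels at least $\coth\big(\pi a/(2b)\big)\geq(2/\pi)\cot(\pi/n)$.
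\end{example}

\section{Discussion}

\subsection{Relationship to earlier methods}

Hendrickx and Tsitsiklis \cite{HT} prove that the trajectories of cut-balanced consensus systems have finite length by sorting the coordinates and following weighted partial sums. Manselli and Pucci \cite{MP} bound the length of steepest descent curves through the mean width of a convex hull of part of the curve, a method extended in \cite{DDDL}. Proposition \ref{prop:path} combines these ideas. The numbers $H_S$ are values of the support function of the future trajectory, and sorting along a comparison path shows that the directions $\one_S$ suffice. The theorem of \cite{ST} on self-contracted curves in general norms does not apply directly. For large $n$, the trajectory of the ring in Example \ref{ex:ring} moves away from its initial point and then nearly returns, so it is not self-contracted.

Increasing paths along which the vector field is nonpositive are the usual source of max-separable Lyapunov functions \cite{DRW,Dirr}. Ordered sets of equilibria of cooperative systems with a first integral appear in \cite{Mierczynski}. The joint use of $\ell_1$ and $\ell_\infty$ nonexpansion, as in Corollary \ref{cor:tv}, underlies the theory of completely accretive operators \cite{BC}.

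In the linear argument, $G$ is a weighted form of the Gini index from the theory of majorization \cite{MOA}. The formula in Lemma \ref{lem:delete} is a last-exit decomposition, familiar for Markov chains \cite{Chung}. Lemma \ref{lem:gini} alone gives a bound that depends on the ratios $w_i/w_j$. Alternating it with Lemma \ref{lem:delete} removes this dependence.

\subsection{The remaining factor of two}

For time-invariant systems without conservation, we have not determined where the best constant lies between $2^n-1$ and $2^{n+1}-3$. Any improvement must use time invariance more fully, because the constant in Proposition \ref{prop:path}(a) is optimal.

To see this, take the conservative system in the proof of Theorem \ref{thm:lower} in dimension $n+1$, with its schedule built by repeated use of Lemma \ref{lem:double}. Coordinate 1 only receives mass, so it contributes at most $M$ to the length. The other $n$ coordinates, which we call $z$, can thus be given length at least $(2^{n+1}-3-\delta)M$ on a finite time interval. Regard $x_1(t)$ as a given function of time. Then $\dot z=h(z)-q(t,z_n)e_n$, where $h$ satisfies the hypotheses of Lemma \ref{lem:path}. The outflow $q$ is nonnegative and nondecreasing in $z_n$, and it vanishes for $z_n\leq0$. After we subtract $\epsilon z$, this field satisfies the hypotheses of Proposition \ref{prop:path}(a) with the path of Lemma \ref{lem:path}. The resulting change in length tends to zero with $\epsilon$.

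\section{Conclusions}

For a time-invariant monotone system with an equilibrium that satisfies \eqref{eq:col}, the state function $V$ bounds the time integral of the speed $W$, with a constant that depends only on the dimension. The best constant is $2^n-2$ under conservation, has order $2^n$ in general, and has order $n$ for linear systems with constant weights.

We leave open whether the lower bounds $2^n-1$ and $2n-1$ are the exact constants in the general and linear cases. We have also not treated the corresponding problem for the nonlinear max-separable functions of \cite{Coogan} under \eqref{eq:row} alone.

\end{document}
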